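\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,enumitem,booktabs,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eacc}{\varepsilon_{\mathsf{acc}}}
\newcommand{\clip}{\omega_{\mathsf{clip}}}
\newcommand{\Qrw}{Q_{\mathsf{rw}}}
\newcommand{\Qind}{Q_{\mathsf{ind}}}
\newcommand{\DPnP}{\textsf{\upshape DPnP}}
\newcommand{\myalg}{\textsf{\upshape PM-DPnP}}
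\newcommand{\DDE}{\textsf{\upshape DDE}}
\newcommand{\PCS}{\textsf{\upshape PCS}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Optimally Robust Plug-and-Play Posterior Sampling\\ with Inexact Diffusion Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play samplers solve Bayesian inverse problems in $\RR^d$ by repeatedly asking a diffusion model to denoise an image at a noise level $\eta$. If each answer has total variation error $\eps$, the theorem of Xu and Chi bounds the resulting error of diffusion plug-and-play (\DPnP) by roughly $\eps/(1-\lambda)$, where $1-\lambda$ is the spectral gap of the ideal chain. This amplification factor can be exponential in $d/\eta^2$, and we show that \DPnP{} can really suffer an exponential loss.

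We remove the spectral gap from the error bound. For sub-Gaussian priors and bounded likelihoods whose normalized evidence is at least $\rme^{-O(d)}$, a pseudo-marginal variant of \DPnP{} has amplification $O(\sqrt d/\eta)$ with the same denoiser and the same target. If the denoiser may also be called at higher noise levels, the amplification is $O(\sqrt d\log(1/\eta))$. Both bounds are optimal up to constants among all algorithms. Neither requires log-concavity or linear measurements. For regular likelihoods, the method reaches the true posterior at the mixing rate of \DPnP, up to a polynomial overhead.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} posterior sampling, plug-and-play, inexact denoisers, pseudo-marginal MCMC, minimax lower bounds

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Many imaging systems record an unknown image $x^\star\in\RR^d$ only through measurements of the form
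\[
y=\mathcal A(x^\star)+\text{noise},
\]
where the forward model $\mathcal A$ may be nonlinear and far from injective. The Bayesian remedy is to combine the likelihood with a prior $p^\star$ and to sample from the posterior $p^\star(\cdot\,|\,y)$. When the prior is learned from data, every operation involving it is slightly wrong. It is therefore important to know how much these errors can grow during sampling.

\paragraph{Plug-and-play sampling with diffusion priors.} \citet{xu2024} showed that an unconditional diffusion model can sample from the posterior of the Gaussian denoising problem. Their method \DPnP{} alternates this denoiser with a proximal consistency sampler (\PCS) that sees only the likelihood. Suppose that the two samplers are run at noise level $\eta$, with total variation errors $\eps$ and $\eps_{\PCS}$ per call. Their Theorem~2 states that, after $K\asymp\log(1/\eacc)/(1-\lambda)$ iterations,
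\begin{equation}\label{eq:old}
\TV(p_{\widehat x_K},\pi_\eta)\lesssim \eacc\sqrt{\chi^2(p_{\widehat x_1}\|\pi_\eta)}+\frac{\eps+\eps_{\PCS}}{1-\lambda}\,\log\frac1{\eacc}.
\end{equation}
Here $\pi_\eta$ is the posterior for a smoothed likelihood, and $1-\lambda$ is the spectral gap of the exact chain.

More iterations do not reduce the second term, and $\eps$ is limited by the quality of the trained model. For multimodal priors, $1/(1-\lambda)$ can be exponential in $d/\eta^2$. Even for a standard Gaussian prior and a constant likelihood it exceeds $\eta^{-2}$, so decreasing the smoothing bias costs robustness. This motivates the following question.
\begin{center}
{\em How much must posterior sampling amplify the error of a denoiser,\\ and does the answer depend on the mixing time?}
\end{center}

\subsection{Our contribution}

We determine the worst-case amplification, and it does not involve the mixing time. Write $\Lambda=\log(\rme/\eta)$, and let $\kappa$ be the logarithm of the ratio between the maximum and the average of the likelihood (see \eqref{eq:kappa}).
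\begin{itemize}
\item {\em Robustness without the spectral gap.} We introduce a pseudo-marginal method, \myalg, and replace \eqref{eq:old} by
\[
\TV(p_{\widehat x_K},\pi_\eta)\lesssim\eacc+A\eps,\qquad
A=\begin{cases}\sqrt{d+\kappa}\,/\eta&\text{with the denoiser at level $\eta$ only},\\[2pt]
\sqrt{\Lambda(d\Lambda+\kappa)}&\text{with the denoiser at all levels $\sigma\ge\eta$}.\end{cases}
\]
This holds for all suitably scaled sub-Gaussian priors and all positive bounded likelihoods (Theorem~\ref{thm:main}).

\item {\em Guarantees for the true posterior.} With one extra weight, the method is consistent in total variation as soon as $\eta\to0$ and $\eps\log(1/\eta)\to0$ (Theorem~\ref{thm:asymp}). The consistency theorem of \citet{xu2024} assumes exact samplers. For regular likelihoods, the bound $\eacc+A\eps$ holds with $p^\star(\cdot\,|\,y)$ in place of $\pi_\eta$ (Corollary~\ref{cor:true}).

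\item {\em Matching lower bounds.} The factors $\sqrt d/\eta$ and $\sqrt d\,\Lambda$ cannot be improved on the classes $\kappa\lesssim d$ and $\kappa\lesssim d\Lambda$ respectively, whatever the number of denoiser calls (Theorem~\ref{thm:lower}). A change of algorithm is necessary, since \DPnP{} can have constant error when $\eps=2\rme^{-d/(2\eta^2)}$ (Proposition~\ref{prop:dpnp}).
\end{itemize}
The improvement is in accuracy and has a computational price. For regular likelihoods, our iteration bound exceeds that of \DPnP{} by a factor of order $d$, and an iteration makes about $A^2$ denoiser calls instead of one.

\subsection{Related works}

\paragraph{Plug-and-play posterior sampling.} The closest work is \citet{xu2024}, whose error model we adopt. \DPnP{} is a split Gibbs sampler \citep{vono2019}, as are the methods of \citet{coeurdoux2024} and \citet{wu2024}. The last of these has a guarantee in averaged Fisher information, which does not control the weights of separated modes. \citet{takao2026} remove the smoothing bias by a Metropolis step, and their chain is exact for a perfect denoiser. \citet{liu2026} obtain high-accuracy composite samplers from the same denoising oracle under log-concavity or functional inequalities. If an inexact denoiser is substituted in these chains, the standard coupling argument loses $\eps$ per call. General perturbation bounds likewise scale with the mixing time \citep{mitrophanov2005}.

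\paragraph{Sampling with inexact oracles.} \citet{renaud2024} bound the sensitivity of plug-and-play Langevin sampling to its denoiser. \citet{xun2025} treat log-concave priors and linear measurements under moment bounds on the score error. \citet{gu2026} characterize which score errors permit vanishing bias for a well-behaved family of targets, and \citet{giapitzakis2026} study error accumulation under Poincar\'e-type conditions. These works measure errors in the score or the denoising mean, so their hypotheses differ from ours. Closer in spirit, \citet{rohatgi2025} use a reversible walk to stop the errors of a learned verifier from compounding in language generation. Our running time can be exponential, in agreement with the hardness result of \citet{gupta2024}.

\paragraph{Partition functions and pseudo-marginal chains.} Our density estimator combines the acceptance-ratio identity of \citet{bennett1976} with an adaptive cooling schedule. The square-root length of such schedules is due to \citet{svv2009}, and the proof of Lemma~\ref{lem:length} contains a continuous version of their convexity argument. Densities and acceptance ratios have previously been computed from scores by \citet{feng2023} and \citet{lam2026}. The outer chain is a pseudo-marginal method \citep{beaumont2003,andrieu2009}, and its analysis follows the comparison ideas of \citet{andrieu2015} and \citet{alpw2022}. To these tools we add a median-based estimator that tolerates a constant corruption per call, a one-sided correction that preserves mixing, and the matching lower bounds.

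\subsection{Paper organization and notation}

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:disc} lists open problems. All proofs are in the appendices.

\paragraph{Notation.} We use $\TV(p,q)=\sup_E|p(E)-q(E)|$, and we identify a distribution with its density when it has one. The law of a random vector $x$ is $p_x$, and $\phi_\eta$ is the density of $\cN(0,\eta^2I_d)$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ refer to universal positive constants. Throughout, $\eta\in(0,1]$.

\section{Diffusion priors as denoising samplers}\label{sec:prelim}

\subsection{The posterior and the denoiser}

We fix $y$ and suppress it from the notation. Let $\cL$ be the log-likelihood and $\ell=\rme^{\cL}$. The posterior is $\pi(\rmd x)\propto\ell(x)p^\star(\rmd x)$. We assume that $\cL$ can be evaluated, as the Metropolis implementation of \PCS{} in \citet{xu2024} also does.

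\begin{assumption}\label{as:model}
The function $\cL:\RR^d\to\RR$ is measurable and bounded above, and $\EE_{x\sim p^\star}\rme^{\|x\|^2}\le\rme^d$.
\end{assumption}

The moment condition, which is not in \citet{xu2024}, sets the scale against which $\eta$ is measured. It holds for every prior on $[-1,1]^d$, and for every sub-Gaussian prior after rescaling. The prior need not have a density.

For $u\in\RR^d$ and $\sigma\in(0,\infty]$, the denoising posterior is
\[
D_\sigma(u,\rmd x)\propto \exp\Big(-\frac{\|x-u\|^2}{2\sigma^2}\Big)\,p^\star(\rmd x).
\]
The case $D_\infty=p^\star$ is unconditional generation. A call to the denoiser with input $(u,\sigma)$ returns a fresh sample from a Markov kernel $\widehat D_\sigma(u,\cdot)$.

\begin{assumption}\label{as:oracle}
For a known $\eps$, we have $\sup_u\TV(\widehat D_\sigma(u,\cdot),D_\sigma(u,\cdot))\le\eps$, either for $\sigma=\eta$ (\emph{single-level access}) or for all $\sigma\in[\eta,\infty]$ (\emph{multi-level access}).
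\end{assumption}

Single-level access is the hypothesis on the denoiser behind \eqref{eq:old}. The kernels $\widehat D_\sigma$ need not be the denoising posteriors of any prior.

\subsection{The split Gibbs chain}

Let $p_\eta=p^\star*\phi_\eta$, and consider the joint distribution
\[
\Pi(\rmd x,\rmd z)\propto p^\star(\rmd x)\,\phi_\eta(z-x)\,\ell(z)\,\rmd z .
\]
Its $x$-marginal is $\pi_\eta\propto(\ell*\phi_\eta)\,p^\star$, and its $z$-marginal is $\mu\propto \ell\,p_\eta$. The law of $x$ given $z$ is $D_\eta(z,\cdot)$. The law of $z$ given $x$ is the target of \PCS, namely $P_x(z)\propto\ell(z)\phi_\eta(z-x)$. Exact \DPnP{} samples these two conditionals in turn. The norm of its transition operator on the centered functions in $L^2(\pi_\eta)$, which is the best constant available in \eqref{eq:old}, is the squared maximal correlation
\begin{equation}\label{eq:lambda}
\lambda=\sup_{f}\frac{\Var_\Pi\big(\EE[f(z)\,|\,x]\big)}{\Var_\mu(f)} .
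\end{equation}
We measure the strength of the measurements by
\begin{equation}\label{eq:kappa}
\kappa=\log\frac{\sup\ell}{\EE_{p_\eta}\ell},\qquad\text{so that}\qquad\mu\le\rme^\kappa p_\eta .
\end{equation}
Jensen's inequality gives $\kappa\le\sup\cL-\EE_{p_\eta}\cL$. Thus $\kappa\lesssim d$ if there are $O(d)$ measurements, each with average misfit $O(1)$.

\section{Posterior sampling via pseudo-marginal plug-and-play}\label{sec:alg}

\DPnP{} moves to whatever point the denoiser returns. If the denoiser sends it to a wrong mode with probability $\eps$, this flow overwhelms any genuine transitions that are rarer than $\eps$. We use the denoiser to estimate $p_\eta$ instead, and run a reversible chain with these estimates. A small relative error in the density then causes only a small error in the stationary distribution.

\subsection{Key ingredient: robust density estimation by denoising}

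Fix $z\in\RR^d$. The denoising density estimator (\DDE, Algorithm~\ref{alg:dde}) is built in three steps.
\begin{itemize}
\item[1)] {\em Step 1: writing the density as a partition function.} Choose a base distribution $\rho_0$ and an energy $H$ from the table below. For $t\in[0,1]$, set $Z(t)=\EE_{\rho_0}\rme^{-tH}$ and $\rho_t=\rme^{-tH}\rho_0/Z(t)$.
\[
\begin{array}{lcccc}
\toprule
&\rho_0&2\eta^2H(x)&\rho_t&Z(1)\\
\midrule
\text{single-level}&D_\eta(0,\cdot)&\|x-z\|^2-\|x\|^2&D_\eta(tz,\cdot)&p_\eta(z)/p_\eta(0)\\
\text{multi-level}&p^\star&\|x-z\|^2&D_{\eta/\sqrt t}(z,\cdot)&(2\pi\eta^2)^{d/2}p_\eta(z)\\
\bottomrule
\end{array}
\]
In both cases, $Z(1)$ is $p_\eta(z)$ times a constant independent of $z$. One denoiser call gives a sample from a law $\widehat\rho_t$ with $\TV(\widehat\rho_t,\rho_t)\le\eps$.

\item[2)] {\em Step 2: finding a short schedule.} Each stage of the schedule will add a bias of order $\eps$, so we want few stages. The mean of $H$ under $\widehat\rho_t$ can be arbitrarily wrong. We therefore \emph{label} $t$ by an empirical median $m_t$ of $H$, and call a pair $s\le t$ \emph{linked} if
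\[
(t-s)(m_s-m_t)\le1 .
\]
Bisection produces a schedule $0=t_0<\dots<t_n=1$ in which consecutive points are linked.

\item[3)] {\em Step 3: bridging with bounded statistics.} With $\Delta_j=t_{j+1}-t_j$, let
\[
\alpha_j=\min\{1,\rme^{-\Delta_j(H-m_{t_j})}\},\qquad \beta_j=\min\{1,\rme^{\Delta_j(H-m_{t_j})}\}.
\]
Integrating $\rme^{-t_jH}\alpha_j=\rme^{\Delta_jm_{t_j}}\rme^{-t_{j+1}H}\beta_j$ against $\rho_0$ gives Bennett's identity
\begin{equation}\label{eq:bennett}
\frac{Z(t_{j+1})}{Z(t_j)}=\rme^{-\Delta_jm_{t_j}}\frac{\EE_{\rho_{t_j}}\alpha_j}{\EE_{\rho_{t_{j+1}}}\beta_j}.
\end{equation}
Since $\alpha_j,\beta_j\in[0,1]$, the denoiser error changes each expectation by at most $\eps$.
\end{itemize}

\begin{algorithm}[t]
\caption{Denoising Density Estimator $\DDE(z,\delta)$}\label{alg:dde}
\begin{algorithmic}
\STATE \textbf{Input}: point $z$, failure probability $\delta$, error bound $\eps$.
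\STATE \textbf{Labels}: Each label is computed when first needed and then stored. If $m_t$ is the $i$-th label computed, it is the median of $H$ over $r_i$ draws from $\widehat\rho_t$, where $r_i$ is the least odd integer above $32\log(8i^2/\delta)$.
\STATE \textbf{Scheduling}: Set $s=0$ and $\mathcal T=\{0,1\}$. \textbf{while} $(s,1)$ is not linked \textbf{do}
\begin{enumerate}[label=(\arabic*),topsep=0pt,itemsep=0pt]
\item Set $(t^-,t^+)=(s,1)$.
\item As long as $(t^-,t^+)$ is not linked, let $t=(t^-+t^+)/2$, and set $t^-=t$ if $(s,t)$ is linked and $t^+=t$ otherwise.
\item Add $t^-$ and $t^+$ to $\mathcal T$, and set $s=t^+$.
\end{enumerate}
\STATE \textbf{Bridging}: Write $\mathcal T=\{t_0<\dots<t_n\}$ and $N=\lceil Cn\log(n/\delta)\rceil$. \textbf{for} $j=0,\dots,n-1$ \textbf{do}
\begin{enumerate}[label=(\arabic*),topsep=0pt,itemsep=0pt]
\item Let $U_j$ be the average of $\alpha_j$ over $N$ draws from $\widehat\rho_{t_j}$.
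\item Repeatedly draw $x\sim\widehat\rho_{t_{j+1}}$ and declare a success with probability $\beta_j(x)$. Let $NV_j$ be the number of draws needed for $N$ successes.
\end{enumerate}
\STATE \textbf{Output}: $W=\rme^{30\eps n}\prod_{j<n}\rme^{-\Delta_jm_{t_j}}U_jV_j$.
\end{algorithmic}
\end{algorithm}

\subsection{Our algorithm: pseudo-marginal diffusion plug-and-play}

Algorithm~\ref{alg:main} takes a proposal density $Q(z,z')$ and a measurable weight $\omega:\RR^d\times\RR^d\to[\rme^{-1},\rme]$. Its intended output distribution is
\[
\pi_\eta^\omega(\rmd x)\propto p^\star(\rmd x)\int\omega(x,z)\ell(z)\phi_\eta(z-x)\,\rmd z .
\]
The choice $\omega\equiv1$ gives the target $\pi_\eta$ of \DPnP. The choice
\[
\clip(x,z)=\min\big\{\rme,\max\{\rme^{-1},\ell(x)/\ell(z)\}\big\}
\]
undoes the smoothing whenever $|\cL(x)-\cL(z)|\le1$. We will use two proposals,
\[
\Qrw(z,\cdot)=\cN\big(z,\tfrac{\eta^2}{d}I_d\big)\qquad\text{and}\qquad\Qind(z,\cdot)=\cN\big(0,\tfrac32I_d\big).
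\]

\begin{algorithm}[t]
\caption{Pseudo-Marginal Diffusion Plug-and-Play (\myalg)}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input}: initial density $\mu_0$, proposal $Q$, weight $\omega$, number of iterations $K$, accuracy $\eacc$.
\STATE \textbf{Initialization}: Set $\delta=\eacc^2/(K+1)$. Draw $z\sim\mu_0$, then independently $W=\DDE(z,\delta)$ and $x\sim\widehat D_\eta(z,\cdot)$.
\STATE \textbf{Update}: \textbf{for} $k=1,\dots,K$, do nothing with probability $1/2$, and otherwise \textbf{do}
\begin{enumerate}[label=(\arabic*),topsep=0pt,itemsep=0pt]
\item Draw $z'\sim Q(z,\cdot)$, then independently $W'=\DDE(z',\delta)$ and $x'\sim\widehat D_\eta(z',\cdot)$.
\item Replace $(z,W,x)$ by $(z',W',x')$ with probability
\[
\min\Big\{1,\ \frac{\ell(z')\,W'\,\omega(x',z')\,Q(z',z)}{\ell(z)\,W\,\omega(x,z)\,Q(z,z')}\Big\}.
\]
\end{enumerate}
\STATE \textbf{Output}: $\widehat x_K=x$.
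\end{algorithmic}
\end{algorithm}

\paragraph{Discussion of the design.} The estimate $W$ is kept until a proposal is accepted, which makes the chain reversible for every denoiser. The factor $\rme^{30\eps n}$ in \DDE{} makes the bias one-sided. This matters at bottlenecks, where $p_\eta$ is tiny and the schedule can be long. Underestimating the density there could slow the chain down.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Asymptotic consistency}

We begin with the subroutine. Its accuracy and cost are governed by
\[
L(z)=1+\int_0^1\sqrt{\Var_{\rho_t}(H)}\,\rmd t,\qquad J(z)=\int_0^1\Var_{\rho_t}(H)\,\rmd t .
\]

\begin{lemma}[Robustness of \DDE]\label{lem:dde}
Let Assumptions~\ref{as:model} and~\ref{as:oracle} hold with $\eps\le1/22$, let $\delta\in(0,1/4]$, and put $C_0=1440$. For every $z$, \DDE{} terminates almost surely. Moreover, there is a random variable $\xi$, determined by the run, with
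\[
\tfrac12\le\xi\le2\rme^{C_0\eps L(z)},\qquad 1-2\sqrt\delta\le\EE\xi\le\rme^{C_0\eps L(z)}+\delta,
\]
such that the following holds with probability at least $1-\delta$. The output is $W=Z(1)\xi$, and the number of denoiser calls is $O(R\log(R/\delta))$ with $R=L(z)\big(L(z)+\log(2+J(z))\big)$.
\end{lemma}

To treat both types of access together, recall that $\Lambda=\log(\rme/\eta)$ and define
\begin{equation}\label{eq:ab}
(a,b)=\begin{cases}(d+\kappa,\ \eta^{-2})&\text{for single-level access},\\(d\Lambda+\kappa,\ \Lambda)&\text{for multi-level access},\end{cases}
\qquad\quad A=\sqrt{ab}.
\end{equation}
The next lemma says that $L(z)\lesssim A$ for a typical $z\sim\mu$, with sub-Gaussian tails.

\begin{lemma}[Length of the denoising path]\label{lem:length}
Under Assumption~\ref{as:model}, there is a function $S:\RR^d\to[1,\infty)$ such that $\sqrt S$ is $(2/\eta)$-Lipschitz and
\[
L\le3\sqrt{bS},\qquad \log(2+J)\lesssim\sqrt{bS},\qquad\EE_\mu\rme^{S/16}\le\rme^a .
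\]
\end{lemma}

With multi-level access the length grows only logarithmically in $1/\eta$. This yields a condition for consistency that is the same for all priors and likelihoods.

\begin{theorem}[Consistency with inexact denoisers]\label{thm:asymp}
Let Assumption~\ref{as:model} hold, and let $\cL$ be continuous at $p^\star$-almost every point. Take noise levels $\eta_i\to0$ and multi-level denoisers with errors $\eps_i$ such that $\eps_i\log(1/\eta_i)\to0$. Run \myalg{} from any initial density with $\omega=\clip$, $Q=\Qind$ and $\eacc=1/(i+1)$. If the numbers of iterations $K_i$ are large enough, then $\TV(p_{\widehat x_{K_i}},\pi)\to0$.
\end{theorem}

\subsection{Non-asymptotic error analysis}

For a density $\nu$, the Metropolis--Hastings chain with proposal $Q$ has Dirichlet form and spectral gap
\[
\cE_\nu(f)=\frac12\iint\min\{\nu(z)Q(z,z'),\nu(z')Q(z',z)\}\,(f(z)-f(z'))^2\,\rmd z\,\rmd z',\qquad
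\gap(\nu)=\inf_f\frac{\cE_\nu(f)}{\Var_\nu(f)} .
\]
Let $\gamma=\gap(\mu)$. This quantity concerns an ideal chain and does not depend on the denoiser error. In our main result it affects only the computational cost.

\begin{theorem}[Robustness without the spectral gap]\label{thm:main}
Let Assumptions~\ref{as:model} and~\ref{as:oracle} hold, and let $a,b,A$ be given by \eqref{eq:ab}. Suppose that $\gamma>0$ and $\eacc\in(0,1/2]$. If
\begin{equation}\label{eq:K}
K\ge\frac{CT}{\gamma}\exp\big(C\eps\sqrt{bT}\big),\qquad\text{where}\quad T=\log\frac{1+\chi^2(\mu_0\|\mu)}{\eacc},
\end{equation}
then the output of \myalg{} satisfies
\begin{equation}\label{eq:main}
\TV(p_{\widehat x_K},\pi_\eta^\omega)\lesssim\eacc+A\eps .
\end{equation}
Suppose in addition that $A\eps\le c$ and $Q=\Qrw$. Then, with probability $1-O(\eacc)$, every iteration makes $O(B\log(B/\delta))$ denoiser calls, where $B=A^2+b(T+\log K)$.
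\end{theorem}

With $\omega\equiv1$ and single-level access, \eqref{eq:main} has the same denoiser and the same target as \eqref{eq:old}. The coefficient of $\eps$ no longer depends on the spectral gap or on $\eacc$, and there is no term in $\eps_{\PCS}$. When $T/(1-\lambda)\lesssim A$ and \PCS{} is accurate, the bound \eqref{eq:old} is already as good. We now interpret the remaining quantities.

\paragraph{Initialization.} The exponential factor in \eqref{eq:K} equals $\exp(CA\eps\sqrt{T/a})$. In the nontrivial regime $A\eps\le1$, it is bounded whenever $T\lesssim a$, which allows an initial divergence of $\rme^{O(d)}$. If $z$ is initialized by an exact \PCS{} step from $\widehat x_1$, then $\chi^2(\mu_0\|\mu)\le\chi^2(p_{\widehat x_1}\|\pi_\eta)$ by data processing.

\paragraph{Comparison with the spectral gap of \DPnP.} For $G\ge1$, call $\cL$ \emph{$G$-regular} if $\cL=\cL_1+\cL_2$, where $\cL_2$ is $G$-Lipschitz, $\cL_1$ is $C^2$ with $\|\nabla^2\cL_1\|\le G^2$ everywhere, and $\|\nabla\cL_1\|\le G$ on the support of $p^\star$. For bounded images, this covers the three tasks in \citet{xu2024}. The log-likelihood is quadratic for super-resolution, Lipschitz for quantized sensing, and a quadratic plus a Lipschitz function for phase retrieval from magnitudes.

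\begin{lemma}[Mixing of the ideal chain]\label{lem:gap}
Under Assumption~\ref{as:model}, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every proposal, $\gamma\ge(1-\lambda)\inf_x\gap(P_x)$.
\item If $Q=\Qrw$, $\cL$ is $G$-regular and $G\eta\le1/2$, then $\gamma\gtrsim(1-\lambda)/d$.
\item If $Q=\Qind$, then $\gamma\ge\rme^{-\kappa-2d\Lambda}$.
\end{enumerate}
\end{lemma}

By (i), $1/\gamma$ is at most the relaxation time of \DPnP{} times that of a Metropolis inner loop for \PCS. By (iii), the accuracy \eqref{eq:main} is attainable in finitely many iterations under Assumptions~\ref{as:model} and~\ref{as:oracle} alone.

\paragraph{Removing the smoothing bias.} For regular likelihoods, $1/\eta$ needs to grow only like $\sqrt{\log(1/\eacc)}$.

\begin{corollary}[Sampling the true posterior]\label{cor:true}
In the setting of Theorem~\ref{thm:main}, let $\cL$ be $G$-regular, and choose $\omega=\clip$, $Q=\Qrw$ and $\eta^{-1}=10G\sqrt{d+\log(1/\eacc)}$. Then
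\[
K\ge\frac{C\,d\,T}{1-\lambda}\exp\big(C\eps\sqrt{bT}\big)\qquad\Longrightarrow\qquad\TV(p_{\widehat x_K},\pi)\lesssim\eacc+A\eps .
\]
\end{corollary}

\subsection{Lower bounds}

In the next theorem, an algorithm is any randomized adaptive procedure that knows the likelihood and accesses the prior only through the denoiser. Its number of calls is unrestricted.

\begin{theorem}[Optimality of the amplification]\label{thm:lower}
Let $d\ge1$ and $\eps\in(0,1]$. In each case below, there are a smooth log-likelihood and two priors satisfying Assumption~\ref{as:model}, and one denoiser with error at most $\eps$ for both priors, such that every algorithm has the stated total variation error for at least one of the priors.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For $\eta\le1/15$, with the denoiser at level $\eta$ only: $\kappa\lesssim d$, and the error to $\pi_\eta$ is $\gtrsim\min\{1,\eps\sqrt d/\eta\}$.
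\item For $\eta\le1/15$, with the denoiser at all levels $\sigma\in(0,\infty]$: $\kappa\lesssim d\Lambda$, and the error to $\pi_\eta$ is $\gtrsim\min\{1,\eps\sqrt d\,\Lambda\}$.
\item For $G\ge\max\{d,10^4\}$, with the denoiser at all levels: $\cL$ is $G$-Lipschitz, $\kappa\lesssim d\log G$ for every $\eta$, and the error to $\pi$ is $\gtrsim\min\{1,\eps\sqrt d\log G\}$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) match Theorem~\ref{thm:main} up to constants. Part (iii) matches Corollary~\ref{cor:true} with $\eacc\asymp\eps$, except that the upper bound has $\log G+\log\log(\rme/\eps)$ in place of $\log G$. Finally, no analysis of \DPnP{} itself could give Theorem~\ref{thm:main}.

\begin{proposition}[Exponential amplification in \DPnP]\label{prop:dpnp}
Let $\eta\le1/15$, $\cL\equiv0$ and $p^\star=\frac14\delta_{\mathbf 1}+\frac34\delta_{-\mathbf 1}$, where $\mathbf 1$ is the all-ones vector. Thus $\kappa=0$ and $\pi_\eta=\pi=p^\star$. There is a denoiser with error at most $\eps=2\rme^{-d/(2\eta^2)}$ at all levels for which \DPnP{} has $\TV(p_{\widehat x_K},\pi)\ge1/5$ for all $K\ge1$. This holds with exact \PCS, any centered Gaussian initialization, and any annealing schedule with $\eta_k\le\eta$.
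\end{proposition}

\section{Discussion}\label{sec:disc}

With a denoiser of error $\eps$, slow mixing need not make posterior sampling inaccurate. On the classes considered here, the unavoidable error has order $\eps\sqrt d/\eta$ with one noise level and $\eps\sqrt d\log(1/\eta)$ with all of them. Several questions remain open.
\begin{itemize}
\item {\em Weak measurements.} Our hard instances use strong measurements. When $\kappa=O(1)$, rejection sampling from the unconditional model has amplification $O(1)$. We do not know the optimal dependence on $\kappa$ in between.
\item {\em Lower cost.} We make no claim that the number of denoiser calls is optimal, and we have not tested the method numerically. Gradient-based proposals may reduce the overhead.
\item {\em Average-case errors.} Assumption~\ref{as:oracle} is uniform in the input, whereas training controls only average errors. It would be useful to know which average-case conditions preserve the mixing rate.
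\end{itemize}

\appendix

\section{Analysis of the density estimator}

By Assumption~\ref{as:model}, $Z(t)$ is finite in a neighborhood of $[0,1]$, so we may differentiate under the integral. With $h(t)=\EE_{\rho_t}H$, this gives
\[
(\log Z)'=-h,\qquad h'(t)=-\Var_{\rho_t}(H),\qquad\partial_t\rho_t=-(H-h(t))\rho_t .
\]
In particular $J=h(0)-h(1)$, and for $s\le t$,
\begin{equation}\label{eq:tvlength}
\TV(\rho_s,\rho_t)\le\frac12\int_s^t\sqrt{\Var_{\rho_u}(H)}\,\rmd u .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:dde}}

\paragraph{Step 1: the labels are approximate medians.} Call $m_t$ \emph{good} if $\rho_t(H\le m_t)\ge1/4$ and $\rho_t(H\ge m_t)\ge1/4$. The set $I=\{u:\rho_t(H\le u)<1/4\}$ is a half-line with $\rho_t(H\in I)\le1/4$. Hence $\widehat\rho_t(H\in I)\le3/8$. By Hoeffding's inequality, the median of $r$ draws lies in $I$ with probability at most $\rme^{-r/32}$. The other side is symmetric. Given the past, the $i$-th label is therefore bad with probability at most $\delta/(4i^2)$. The event $\cG_1$ that all labels are good has probability at least $1-\delta/2$.

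By the Borel--Cantelli lemma, almost surely only finitely many labels are bad. Good labels satisfy $|m_t|\le4\sup_{u\in[0,1]}\EE_{\rho_u}|H|<\infty$. Thus the labels of a run are bounded, and the widths of unlinked pairs are bounded away from zero. Throughout the inner loop, $(s,t^-)$ is linked and $(s,t^+)$ is not. It follows that both loops terminate, and that consecutive points of the schedule are linked. The bridging stage terminates because $\beta_j>0$.

\paragraph{Step 2: the schedule is short.} We claim that, on $\cG_1$, a pair $s<t$ with $\TV(\rho_s,\rho_t)<1/24$ is linked. Let $\psi=\rmd\rho_t/\rmd\rho_s$ and $E=\{|\log\psi|>1/2\}$. On $E$ we have $|\psi-1|\ge\frac13\max\{1,\psi\}$. Therefore
\[
\max\{\rho_s(E),\rho_t(E)\}\le6\,\TV(\rho_s,\rho_t)<1/4 .
\]
Since $\log\psi=-(t-s)H+\text{const}$, the complement of $E$ is $\{u\le H\le u+1/(t-s)\}$ for some $u$. Goodness forces $m_s\le u+1/(t-s)$ and $m_t\ge u$, which proves the claim.

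By \eqref{eq:tvlength}, every unlinked pair has $\int_s^t\sqrt{\Var_{\rho_u}(H)}\,\rmd u\ge1/12$. Each outer round advances $s$ across such a pair, so there are at most $12(L-1)$ rounds. Hence
\begin{equation}\label{eq:n}
n\le24(L-1)+1\le24L\qquad\text{on }\cG_1 .
\end{equation}
By Cauchy--Schwarz, an unlinked pair also has $t-s\ge1/(144J)$. A round thus makes $O(\log(2+J))$ bisections, and $O(L\log(2+J))$ labels are computed in total.

\paragraph{Step 3: the bias is small and one-sided.} Condition on an outcome of the scheduling stage in $\cG_1$. We have $\alpha_j=1$ on $\{H\le m_{t_j}\}$. Since $(t_j,t_{j+1})$ is linked, we also have $\beta_j\ge1/\rme$ on $\{H\ge m_{t_{j+1}}\}$. The numerator and denominator in \eqref{eq:bennett} are therefore at least $1/4$ and $1/(4\rme)>1/11$. Replacing $\rho$ by $\widehat\rho$ changes their logarithms by at most $8\eps$ and $22\eps$, because $|\log(1+u)|\le2|u|$ for $|u|\le1/2$.

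The variables $U_j,V_j$ are conditionally independent, with means $\EE_{\widehat\rho_{t_j}}\alpha_j$ and $1/\EE_{\widehat\rho_{t_{j+1}}}\beta_j$. By \eqref{eq:bennett} and \eqref{eq:n}, the conditional mean $\overline W$ of $W$ satisfies
\begin{equation}\label{eq:Wbar}
1\le\overline W/Z(1)\le\rme^{60\eps n}\le\rme^{C_0\eps L}.
\end{equation}

\paragraph{Step 4: the estimate concentrates.} Under the same conditioning, write $W/\overline W=\prod_{i=1}^{2n}(1+Y_i)$, where the factors are $U_j/\EE U_j$ and $V_j/\EE V_j$. Each $Y_i$ is an average of $N$ independent centered variables. These are either bounded by $8$ or are centered, normalized geometric variables, so their sub-exponential norms are $O(1)$. Bernstein's inequality gives
\[
\PP\Big(\Big|\sum_iY_i\Big|>\frac14\Big)\le2\rme^{-cN/n},\qquad\PP\Big(|Y_i|>\frac1{4\sqrt n}\Big)\le2\rme^{-cN/n}.
\]
If the constant in $N$ is large, the event $\cG_2$ that none of these deviations occurs has conditional probability at least $1-\delta/2$. Also, $\EE(W/\overline W)^2\le(1+O(1/N))^{2n}\le2$. On $\cG_2$,
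\[
|\log(W/\overline W)|\le\Big|\sum_iY_i\Big|+\sum_iY_i^2\le\frac38<\log2 .
\]

Set $\xi=W/Z(1)$ on $\cG_1\cap\cG_2$, and $\xi=1$ otherwise. The pointwise bounds on $\xi$ and the upper bound on $\EE\xi$ follow from \eqref{eq:Wbar}. By Cauchy--Schwarz, the conditional mean of $W\mathbf 1_{\cG_2}$ is at least $\overline W(1-\sqrt\delta)$. Thus $\EE\xi\ge(1-\delta/2)(1-\sqrt\delta)\ge1-2\sqrt\delta$.

Finally, on $\cG_1\cap\cG_2$ we have $V_j\le\frac54\cdot22$, so bridging uses $O(nN)$ calls. Adding the cost of the labels from Step~2 gives $O(R\log(R/\delta))$. \qed

\subsection{Proof of Lemma~\ref{lem:length}}

Jensen's inequality gives $\EE_{p^\star}\|x\|^2\le d$. A sample from $p_\eta$ is $z=x+\eta g$ with $g\sim\cN(0,I_d)$, so
\begin{equation}\label{eq:zmoment}
\EE_{p_\eta}\rme^{\|z\|^2/8}\le\EE\rme^{\|x\|^2/4}\,\EE\rme^{\|g\|^2/4}\le\rme^{d/4}2^{d/2}\le\rme^d .
\end{equation}

\paragraph{Multi-level access.} Here $h$ is nonnegative and nonincreasing. Define
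\[
q(z)=-\log Z(1)=\int_0^1h(t)\,\rmd t,\qquad S(z)=d\Lambda+\|z\|^2+q(z).
\]
With $v=d+\|z\|^2$, we have $J\le h(0)\le v/\eta^2$. By Cauchy--Schwarz,
\[
(L-1)^2\le\int_0^1(h+v)\,\rmd t\int_0^1\frac{-h'}{h+v}\,\rmd t\le(q+v)\log(1+\eta^{-2})\le2\Lambda S .
\]
Since $\rme^{-q}=(2\pi\eta^2)^{d/2}p_\eta$, Cauchy--Schwarz and \eqref{eq:zmoment} give
\[
\EE_{p_\eta}\rme^{q/2}=(2\pi\eta^2)^{-d/4}\int\sqrt{p_\eta}\le(2\pi\eta^2)^{-d/4}\,\rme^{d/2}(8\pi)^{d/4}=(2\rme/\eta)^{d/2}\le\rme^{d\Lambda}.
\]
Consequently,
\[
\EE_{p_\eta}\rme^{S/16}\le\rme^{d\Lambda/16}\big(\EE_{p_\eta}\rme^{\|z\|^2/8}\big)^{1/2}\big(\EE_{p_\eta}\rme^{q/2}\big)^{1/8}\le\rme^{d\Lambda}.
\]
Moreover, $\nabla q(z)=\EE_{\rho_1}[z-x]/\eta^2$, so $\|\nabla q\|^2\le2h(1)/\eta^2\le2q/\eta^2$. Hence $\|\nabla S\|\le4\sqrt S/\eta$, which is the Lipschitz bound.

\paragraph{Single-level access.} Take $S(z)=d+\|z\|^2$. Then $\sqrt S$ is $1$-Lipschitz, and $\EE_{p_\eta}\rme^{S/16}\le\rme^d$ by \eqref{eq:zmoment}. Let $\bar x(u)$ be the mean of $D_\eta(u,\cdot)$. The monotonicity of $h$ along the multi-level path shows that
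\[
\|\bar x(u)-u\|^2\le\EE_{D_\eta(u,\cdot)}\|x-u\|^2\le\EE_{p^\star}\|x-u\|^2\le(\|u\|+\sqrt d)^2 .
\]
For the single-level path, we deduce that
\[
(L-1)^2\le J=\frac{\langle z,\bar x(z)-\bar x(0)\rangle}{\eta^2}\le\frac{2\|z\|(\|z\|+\sqrt d)}{\eta^2}\le\frac{3S}{\eta^2}.
\]

\paragraph{Conclusion.} In both cases $L\le1+\sqrt{3bS}\le3\sqrt{bS}$, and \eqref{eq:kappa} gives $\EE_\mu\rme^{S/16}\le\rme^a$. In both cases we also have $J\le3S/\eta^2$ and $\Lambda\le\sqrt{bS}$. Hence $\log(2+J)\lesssim\log S+\Lambda\lesssim\sqrt{bS}$. \qed

\section{Proof of the upper bounds}

We will use the following elementary inequality. For nonzero finite measures $I$ and $I'$ on $\RR^d$,
\begin{equation}\label{eq:normalize}
\TV\Big(\frac{I}{I(\RR^d)},\frac{I'}{I'(\RR^d)}\Big)\le\frac{2\sup_E|I(E)-I'(E)|}{I(\RR^d)} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\theta=3C_0\eps\sqrt b$. If $\theta\sqrt a=3C_0A\eps>1/8$, then \eqref{eq:main} is trivial. We therefore assume $\theta\sqrt a\le1/8$. Since $a,b\ge1$, this implies $\theta\le1/8$ and $\eps\le1/22$.

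\paragraph{Step 1: passing to a surrogate chain.} Replace each output of \DDE{} by $Z(1)\xi$, with $\xi$ from Lemma~\ref{lem:dde}. This changes the run with probability at most $(K+1)\delta=\eacc^2$. Next, let $M=\rme^T$. By Markov's inequality, the set $\{\mu_0>M\mu\}$ has $\mu_0$-probability at most $\eacc$. Conditioning on its complement, we may assume $\mu_0\le2M\mu$ at an additional cost of $\eacc$ in total variation. It suffices to analyze the resulting chain on triples $(z,\xi,x)$, whose kernel we denote by $\mathsf P$.

Let $\mathsf R_z$ be the product of the law of $\xi$ at $z$ and $\widehat D_\eta(z,\cdot)$. Define
\[
\nu=\mu(\rmd z)\,\mathsf R_z(\rmd\xi,\rmd x),\qquad\zeta=\xi\,\omega(x,z),\qquad\bar\zeta=\EE_\nu\zeta,\qquad\widetilde\nu=\zeta\nu/\bar\zeta .
\]
Lemmas~\ref{lem:dde} and~\ref{lem:length} give
\begin{equation}\label{eq:zeta}
\frac1{2\rme}\le\zeta\le2\rme\cdot\rme^{\theta\sqrt{S(z)}} .
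\end{equation}
Using $2\sqrt S\le\sqrt a+S/\sqrt a$ and Jensen's inequality with exponent $8\theta/\sqrt a\le1$, we obtain
\begin{equation}\label{eq:mgf}
\EE_\mu\rme^{\theta\sqrt S}\le\rme^{\theta\sqrt a/2}\big(\EE_\mu\rme^{S/16}\big)^{8\theta/\sqrt a}\le\rme^{9\theta\sqrt a}\le1+CA\eps .
\end{equation}
In particular $\bar\zeta\asymp1$. When $S\ge32$ we have $\theta\sqrt S\le S/32$. Hence, for all $s\ge32$,
\begin{equation}\label{eq:tail}
\widetilde\nu(S>s)\lesssim\EE_\mu\big[\rme^{S/32};\,S>s\big]\le\rme^{a-s/32}.
\end{equation}

Because $\ell(z)Z(1)$ is proportional to $\mu(z)$, the probability flow of accepted moves under $\widetilde\nu$ is
\begin{equation}\label{eq:flow}
\frac1{2\bar\zeta}\min\{\zeta\mu(z)Q(z,z'),\,\zeta'\mu(z')Q(z',z)\}\ \rmd z\,\mathsf R_z(\rmd\xi,\rmd x)\ \rmd z'\,\mathsf R_{z'}(\rmd\xi',\rmd x').
\end{equation}
This is symmetric, so $\mathsf P$ is reversible for $\widetilde\nu$. It is positive semidefinite because it holds with probability at least $1/2$.

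\paragraph{Step 2: bounding the stationary error.} Let $\bar\xi(z)$ be the mean of $\xi$ at $z$. The target $\pi_\eta^\omega$ and the $x$-marginal of $\widetilde\nu$ are the normalizations of
\[
I(E)=\int\mu(\rmd z)\int_E\omega(x,z)D_\eta(z,\rmd x),\qquad
I'(E)=\int\mu(\rmd z)\,\bar\xi(z)\int_E\omega(x,z)\widehat D_\eta(z,\rmd x).
\]
Lemma~\ref{lem:dde} gives $|\bar\xi-1|\le\rme^{\theta\sqrt S}-1+2\sqrt\delta$. By \eqref{eq:mgf},
\[
\sup_E|I(E)-I'(E)|\le\rme\big(\EE_\mu|\bar\xi-1|+\eps\big)\lesssim A\eps+\eacc .
\]
Since $I(\RR^d)\ge1/\rme$, inequality \eqref{eq:normalize} shows that the $x$-marginal of $\widetilde\nu$ is within $O(A\eps+\eacc)$ of $\pi_\eta^\omega$.

\paragraph{Step 3: comparing Dirichlet forms.} Let $F(z,z')=\min\{\mu(z)Q(z,z'),\mu(z')Q(z',z)\}$. For every Borel set $E$,
\[
\int_E\int F(z,z')\,\rmd z'\,\rmd z\ge\cE_\mu(\mathbf 1_E)\ge\gamma\mu(E)(1-\mu(E)).
\]
Partitioning $E$ into sets of arbitrarily small measure removes the last factor. Thus $\int F(z,z')\,\rmd z'\ge\gamma\mu(z)$ almost everywhere, and in particular $\gamma\le1$.

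For a bounded function $f$ of the triple, let $\bar f(z)$ and $v_f(z)$ be its mean and variance under $\mathsf R_z$. By \eqref{eq:flow} and the lower bound in \eqref{eq:zeta}, the Dirichlet form $\widetilde\cE$ of $\mathsf P$ satisfies
\begin{align*}
4\rme\bar\zeta\,\widetilde\cE(f)&\ge\frac12\iint F(z,z')\big[(\bar f(z)-\bar f(z'))^2+v_f(z)+v_f(z')\big]\,\rmd z\,\rmd z'\\
&\ge\gamma\Var_\mu(\bar f)+\gamma\,\EE_\mu v_f=\gamma\Var_\nu(f).
\end{align*}
Set $s_*=32(a+4T)$ and $\zeta_*=2\rme\cdot\rme^{\theta\sqrt{s_*}}$, so that $\zeta_*\lesssim\exp(C\eps\sqrt{bT})$. Suppose $0\le f\le M'$. Splitting according to whether $S\le s_*$ and using \eqref{eq:tail}, we obtain the weak Poincar\'e inequality
\begin{align}
\Var_{\widetilde\nu}(f)\le\EE_{\widetilde\nu}(f-\EE_\nu f)^2&\le\frac{\zeta_*}{\bar\zeta}\Var_\nu(f)+M'^2\,\widetilde\nu(S>s_*)\nonumber\\
&\le\frac{4\rme\zeta_*}{\gamma}\,\widetilde\cE(f)+CM'^2\rme^{-4T}.\label{eq:wpi}
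\end{align}

\paragraph{Step 4: establishing convergence.} The initial density with respect to $\widetilde\nu$ is $f_0=\bar\zeta\mu_0/(\zeta\mu)\le CM$. By reversibility, the density after $k$ steps is $f_k=\mathsf P^kf_0$, which also lies in $[0,CM]$. Positivity of $\mathsf P$ gives
\[
\Var_{\widetilde\nu}(f_{k+1})\le\Var_{\widetilde\nu}(f_k)-\widetilde\cE(f_k).
\]
Inserting \eqref{eq:wpi} and iterating yields
\[
\Var_{\widetilde\nu}(f_K)\lesssim M^2\exp\Big(-\frac{\gamma K}{4\rme\zeta_*}\Big)+M^2\rme^{-4T}.
\]
Condition \eqref{eq:K} ensures $K\ge16\rme\zeta_*T/\gamma$. The right-hand side is then at most $2\rme^{-2T}\le2\eacc^2$. So the final state is within $O(\eacc)$ of $\widetilde\nu$ in total variation. Together with Steps~1 and~2, this proves \eqref{eq:main}.

\paragraph{Step 5: counting the denoiser calls.} Every state of the surrogate chain has law at most $CM\widetilde\nu$. By \eqref{eq:tail} and a union bound, all states satisfy $S\le32(a+2T+\log(K+1))$ with probability $1-O(\eacc)$. A proposal is $z'=z+\eta g/\sqrt d$ with $g\sim\cN(0,I_d)$, so
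\[
\sqrt{S(z')}\le\sqrt{S(z)}+2\|g\|/\sqrt d .
\]
Since $\EE\rme^{\|g\|^2/4}=2^{d/2}$, all increments satisfy $\|g\|^2\le2d+4T+4\log(K+1)$ with probability at least $1-\eacc$. On these events, every input of \DDE{} has $bS\lesssim B$. Lemma~\ref{lem:length} then gives $R\lesssim B$ in Lemma~\ref{lem:dde}, and the bound on the number of calls follows. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

\paragraph{Proof of (i).} We use a mixture decomposition in the manner of \citet{madras2002}. We have $\mu=\int P_x\,\pi_\eta(\rmd x)$, and a minimum of integrals is at least the integral of the minimum. Therefore
\[
\cE_\mu(f)\ge\int\cE_{P_x}(f)\,\pi_\eta(\rmd x)\ge\inf_x\gap(P_x)\cdot\EE_\Pi\Var(f(z)\,|\,x).
\]
By \eqref{eq:lambda}, the last expectation is at least $(1-\lambda)\Var_\mu(f)$.

\paragraph{Proof of (ii).} We use two known results.
\begin{itemize}
\item For every $s>0$, a $G$-Lipschitz function on $\RR^d$ is within $sG^2$, uniformly, of a function with $(1/s)$-Lipschitz gradient \citep{lasry1986,attouch1993}.
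\item Let $V$ be $C^2$ with $m_-I_d\preceq\nabla^2V\preceq m_+I_d$ and $m_->0$. Then random-walk Metropolis for the density proportional to $\rme^{-V}$, with increments $\cN(0,\sigma^2I_d)$, has spectral gap at least $c\,m_-\sigma^2\exp(-2m_+d\sigma^2)$ \citep[Theorem~1]{alpw2024}.
\end{itemize}
Apply the first result to $\cL_2$ with $s=4\eta^2$, and mollify. As $G\eta\le1/2$, this gives a $C^2$ function $\widetilde\cL$ with $|\widetilde\cL-\cL|\le2$ and $\|\nabla^2\widetilde\cL\|\le1/(2\eta^2)$. The density $\widetilde P_x\propto\rme^{\widetilde\cL}\phi_\eta(\cdot-x)$ satisfies the hypothesis of the second result with $m_-=1/(2\eta^2)$ and $m_+=3/(2\eta^2)$. Taking $\sigma^2=\eta^2/d$ gives $\gap(\widetilde P_x)\gtrsim1/d$. The ratio $P_x/\widetilde P_x$ lies in $[\rme^{-4},\rme^4]$, so $\gap(P_x)\ge\rme^{-8}\gap(\widetilde P_x)$. Now apply (i).

\paragraph{Proof of (iii).} From $\|x\|^2+\|x-z\|^2/(2\eta^2)\ge\|z\|^2/3$ and Assumption~\ref{as:model}, we get
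\[
p_\eta(z)\le(2\pi\eta^2)^{-d/2}\rme^{d-\|z\|^2/3}.
\]
Hence $\mu(z')\le\rme^{\kappa+2d\Lambda}\Qind(z,z')$ for all $z,z'$. The minimum in the definition of $\cE_\mu$ is then at least $\rme^{-\kappa-2d\Lambda}\mu(z)\mu(z')$, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:asymp} and Corollary~\ref{cor:true}}

For $\omega=\clip$ we have $\pi_\eta^\omega\propto\ell_\eta\,p^\star$, where
\[
\ell_\eta(x)=\EE\big[\ell(z)\,\clip(x,z)\big],\qquad z=x+\eta g,\quad g\sim\cN(0,I_d).
\]
The integrand always lies between $\ell(x)$ and $\ell(z)$. It equals $\ell(x)$ when $\Gamma\coloneqq|\cL(z)-\cL(x)|\le1$.

\paragraph{Proof of Theorem~\ref{thm:asymp}.} By dominated convergence, $\ell_{\eta}\to\ell$ in $L^1(p^\star)$ as $\eta\to0$. So $\TV(\pi_\eta^\omega,\pi)\to0$ by \eqref{eq:normalize}. Likewise $\EE_{p_\eta}\ell\to\EE_{p^\star}\ell>0$, so $\kappa$ stays bounded. Since $A\le\sqrt{d+\kappa}\,\Lambda$, we have $A\eps_i\to0$.

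For each $i$ the density $\mu$ is positive everywhere. Conditioning $\mu_0$ on $\{\mu_0\le M\mu\}$ for a large $M$ therefore changes it by at most $1/i$ and makes $\chi^2(\mu_0\|\mu)$ finite. The result follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:gap}(iii). \qed

\paragraph{Proof of Corollary~\ref{cor:true}.} Put $d'=d+\log(1/\eacc)$ and $u=G\eta\|g\|=\|g\|/(10\sqrt{d'})$. For $x$ in the support of $p^\star$, regularity gives $\Gamma\le2u+u^2/2$. If $\Gamma>1$, then $u>2/5$, so that $\|g\|^2>16d'$ and $\Gamma\le6u^2\le\|g\|^2/8$. Hence
\[
\Big|\frac{\ell_\eta(x)}{\ell(x)}-1\Big|\le\EE\big[\rme^{\Gamma};\,\Gamma>1\big]\le\EE\big[\rme^{\|g\|^2/8};\,\|g\|^2>16d'\big]\le2^{d/2}\rme^{-2d'}\le\eacc^2 .
\]
By \eqref{eq:normalize}, $\TV(\pi_\eta^\omega,\pi)\le2\eacc^2$. Combine this with Theorem~\ref{thm:main} and Lemma~\ref{lem:gap}(ii). \qed

\section{Proof of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

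\paragraph{Step 1: constructing two priors with a common denoiser.} In case (i), let $\varphi(r)=r/\eta$ and $\theta_1=\min\{\eps/\sqrt d,\eta\}$. In cases (ii) and (iii), let $\varphi(r)=\log r$ and $\theta_1=\eps/\sqrt d$. For $\theta\in[0,\theta_1]$, consider the prior
\[
p^{\theta}(x)\propto\prod_{i=1}^dx_i\,\rme^{\theta\varphi(x_i)},\qquad x\in(0,1)^d,
\]
and write $D_\sigma^\theta$ for its denoising posteriors. Each $D_\sigma^\theta(u,\cdot)$ is a product of densities on $(0,1)$ proportional to $\rme^{-V}$, where
\[
V(r)=-\log r-\theta\varphi(r)+\frac{(r-u_i)^2}{2\sigma^2}.
\]
At every permitted level $\sigma$ we have $V''\ge(\varphi')^2$. The inequality of \citet{bl1976} states that $\Var(\varphi)\le\EE[(\varphi')^2/V'']$ for such a density whenever $V''>0$. So $\sum_i\varphi(x_i)$ has variance at most $d$ under $D_\sigma^\theta(u,\cdot)$. Applying \eqref{eq:tvlength} to this exponential family in $\theta$ gives
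\[
\TV\big(D_\sigma^0(u,\cdot),D_\sigma^{\theta_1}(u,\cdot)\big)\le\theta_1\sqrt d/2\le\eps .
\]
Thus $\widehat D=D^0$ is a valid denoiser for both $p^0$ and $p^{\theta_1}$. Every algorithm has the same output distribution for the two priors, and it remains to separate their targets.

\paragraph{Step 2: separating the targets.} Fix $s\le1/10$, and let $g_\theta=\EE_{p^\theta}\rme^{-\|x\|^2/(2s^2)}$. Direct integration gives $s^{2d}\le g_0\le(2s^2)^d$. Define the probability measure $\tau_\theta\propto(\rme^{-\|x\|^2/(2s^2)}+g_0)\,p^\theta$. Then
\[
\tau_\theta=w_\theta D_s^\theta(0,\cdot)+(1-w_\theta)p^\theta,\qquad w_\theta=\frac{g_\theta}{g_\theta+g_0},
\]
and
\[
-\partial_\theta\log g_\theta=d\,\big(\EE_{p^\theta}\varphi(x_1)-\EE_{D_s^\theta(0,\cdot)}\varphi(x_1)\big).
\]

In cases (ii) and (iii), $\EE_{p^\theta}\log x_1=-1/(2+\theta)\ge-1/2$. Under $D_s^\theta(0,\cdot)$ we have $\EE x_1^2\le(2+\theta)s^2\le3s^2$, because restricting the density $r^{1+\theta}\rme^{-r^2/(2s^2)}$ from $(0,\infty)$ to $(0,1)$ decreases its second moment. By Jensen's inequality, the difference in parentheses is at least $\log(1/s)-\frac12(1+\log3)\ge\frac12\log(1/s)$.

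In case (i), $\EE_{p^\theta}x_1\ge2/3$. Since $\theta\le\eta$, we have $D_s^\theta(0,\cdot)\le\rme\,D_s^0(0,\cdot)$, so the mean of $x_1$ under $D_s^\theta(0,\cdot)$ is at most $\rme\sqrt2\,s<0.39$. The difference in parentheses is at least $1/(4\eta)$.

Integrating over $\theta$, we obtain
\begin{equation}\label{eq:odds}
\log\frac{g_0}{g_{\theta_1}}\ge\begin{cases}\frac14\min\{\eps\sqrt d/\eta,\ d\}&\text{in case (i)},\\[2pt]\frac12\eps\sqrt d\log(1/s)&\text{in cases (ii) and (iii)}.\end{cases}
\end{equation}
Let $E=\{x_1\le1/2\}$. As $\varphi$ is increasing, both $p^\theta(E)$ and $D_s^\theta(0,E)$ decrease with $\theta$. Also $p^0(E)=1/4$, and $D_s^0(0,E)\ge1-8s^2\ge0.92$ by Markov's inequality. Hence
\begin{equation}\label{eq:sep}
\tau_0(E)-\tau_{\theta_1}(E)\ge\Big(\frac12-w_{\theta_1}\Big)\big(D_s^0(0,E)-p^0(E)\big)\gtrsim\min\Big\{1,\log\frac{g_0}{g_{\theta_1}}\Big\}.
\end{equation}
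Any output distribution is at least half this far from one of $\tau_0$ and $\tau_{\theta_1}$.

\paragraph{Step 3: choosing the likelihood.} Take $s=1/10$ in case (i) and $s=\sqrt2\,\eta$ in case (ii). Then $\sqrt2\,\eta\le s\le1/10$. Let
\[
\ell(x)=\Big(\frac{s^2}{s^2-\eta^2}\Big)^{d/2}\exp\Big(-\frac{\|x\|^2}{2(s^2-\eta^2)}\Big)+g_0 .
\]
We have $\ell*\phi_\eta=\rme^{-\|x\|^2/(2s^2)}+g_0$, so the target $\pi_\eta$ for the prior $p^\theta$ is $\tau_\theta$. Since $s^{2d}\le\ell\le2^{d/2}+1$, we have $\kappa\lesssim d\log(1/s)$. Claims (i) and (ii) now follow from \eqref{eq:odds} and \eqref{eq:sep}.

In case (iii), take $s=G^{-1/4}$ and $\ell(x)=\rme^{-\|x\|^2/(2s^2)}+g_0$. Then $\pi=\tau_\theta$ and $\kappa\lesssim d\log G$. Write $v=\|x\|^2/(2s^2)$. Since $\sqrt v\,\rme^{-v}$ decreases for $v\ge1/2$, and $\log(1/g_0)\ge1/2$,
\[
\|\nabla\cL(x)\|\le\frac{\sqrt{2v}}{s}\min\Big\{1,\frac{\rme^{-v}}{g_0}\Big\}\le\frac{\sqrt{2\log(1/g_0)}}{s}\le2\sqrt d\,s^{-3/2}\le2G^{7/8}\le G .
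\]
Again \eqref{eq:odds} and \eqref{eq:sep} give the claim. \qed

\subsection{Proof of Proposition~\ref{prop:dpnp}}

Take $\widehat D_\sigma(u,\cdot)=(1-\eps)D_\sigma(u,\cdot)+\eps\delta_{\mathbf 1}$. Since $\cL\equiv0$, an iteration of \DPnP{} draws $z\sim\cN(\widehat x_k,\eta_k^2I_d)$ and then $\widehat x_{k+1}\sim\widehat D_{\eta_k}(z,\cdot)$. We have
\[
D_{\eta_k}(z,\{-\mathbf 1\})=\frac3{3+\rme^Y},\qquad Y=\frac{2\langle z,\mathbf 1\rangle}{\eta_k^2}.
\]
Let $u_k=\PP(\widehat x_k=-\mathbf 1)$. In the first iteration, $Y$ is a centered Gaussian with variance at least $4/\eta^2$, so its density is at most $\eta/5$. Thus
\[
u_1\le\tfrac12+3\,\EE[\rme^{-Y};\,Y>0]\le\tfrac12+\tfrac35\eta\le0.54 .
\]
Given $\widehat x_k=\mathbf 1$, we have $Y\sim\cN(2d/\eta_k^2,4d/\eta_k^2)$. As $3/(3+\rme^Y)\le\rme^{-Y/2}$, the probability of moving to $-\mathbf 1$ is at most $\rme^{-d/(2\eta_k^2)}\le\eps/2$. Hence $u_{k+1}\le(1-\eps)u_k+\eps/2$ for $k\ge1$. By induction $u_K\le0.54$ for all $K\ge1$, whereas $\pi(\{-\mathbf 1\})=3/4$. \qed

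\end{document}
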